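\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
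\DeclareMathOperator{\im}{Im}

\title{STFT phase retrieval for bandlimited functions\\ from undersampled spectrograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Alaifari and Wellershoff proved that a real-valued signal of bandwidth $B$ is determined up to sign by magnitudes of its short-time Fourier transform (STFT) taken at time step $1/(4B)$. The known extensions to complex signals and lattices keep this step or a similar condition that prevents aliasing. We show that no density condition is needed: for every non-zero compactly supported window, there are arbitrarily sparse lattices on which the STFT magnitudes determine all complex bandlimited signals, whatever their bandwidth. On rectangular lattices there is a threshold. It is the Nyquist step $1/(2B)$, up to countably many possible exceptions for very rough windows. For general windows, we show that one sample per time step suffices at every step below $1/(4B)$, but not at $1/(4B)$.
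\end{abstract}

\section{Introduction}

In ptychography and in audio processing, a signal is observed through a sliding window, and only the magnitudes of the resulting Fourier transforms are kept. These are recorded on a discrete subset of the time-frequency plane, usually a lattice. No window and no lattice allow one to recover every signal in $L^2(\bbR)$ from such data \cite{GL22}. One must therefore add windows \cite{CLSZ} or restrict the signals. We follow the second route and ask how sparse the lattice may be when the signal has spectrum in a bounded interval $[-B,B]$.

\medskip\noindent
The first sampling result in this setting is due to Alaifari and Wellershoff \cite[Theorem 2.5]{AW21}. If the signal and the window are real-valued, and the Fourier transform of the window is non-zero almost everywhere on $(-B,B)$, then the STFT magnitudes on $\frac{1}{4B}\bbZ \times \{0\}$ determine the signal up to sign. For the Gaussian window, Grohs and Liehr \cite{GL23} treated complex signals on $\frac{1}{4B}\bbZ\times\bbZ$, and Wellershoff \cite{W22} showed that two frequency bins are enough. The work closest to ours is that of Grohs, Liehr and Shafkulovska \cite{GLS}. After a Fourier transform, their Theorem 1.8 covers complex signals and any non-zero window supported in an interval of length $L$, on lattices which sample the spectrogram without aliasing. Such lattices have density at least $8BL$. For $a\bbZ\times b\bbZ$, the condition requires $a \leq 1/(4B)$ and $b \leq 1/(2L)$. The same paper contains sampling sets of density zero, but these are not separated. Which windows admit recovery from a lattice is asked in \cite[Section 8.3]{Phasebook}.

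\medskip\noindent
Our aim is to show that aliasing does not destroy uniqueness. The main result, Theorem \ref{thm:sparse}, holds for every non-zero compactly supported window, \emph{every} time step $a>0$, every irrational $\gamma$ and almost every $b>0$. It says that the STFT magnitudes on the lattice
\begin{equation}\label{eq:staggered}
    \{(a(n+\gamma k), bk) : n,k\in\bbZ\}
\end{equation}
determine all complex bandlimited signals up to global phase. The bandwidth does not enter. For rectangular lattices it must enter, and Theorem \ref{thm:nyquist} relaxes the conditions above to $a\leq 1/(2B)$ and $b<1/L$ under a mild assumption. The bound on $a$ is sharp. All results concern uniqueness, and we make no claim about stability.

\medskip\noindent
We now fix the notation. We write $\hat f(\eta) = \calF f(\eta) = \int_\bbR f(t)\rme^{-2\pi\rmi t\eta}\dd t$. For $p\in\{1,2\}$, the space $\PW^p_B$ consists of the inverse Fourier transforms of functions in $L^p([-B,B])$, and $\PW^p := \bigcup_{B>0}\PW^p_B$. The STFT of $f \in L^2(\bbR)$ with window $\phi\in L^2(\bbR)$ is
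\begin{equation}\label{eq:stft}
    \calV_\phi f(x,\omega) := \int_\bbR f(t)\overline{\phi(t-x)}\rme^{-2\pi\rmi t\omega}\dd t
    = \rme^{-2\pi\rmi x\omega}\int_\bbR \hat f(\eta)\overline{\hat\phi(\eta-\omega)}\rme^{2\pi\rmi x\eta}\dd\eta,
\end{equation}
and the ambiguity function of $f$ is
\begin{equation}\label{eq:amb}
    \calA f(\tau,\xi) := \int_\bbR f(t+\tfrac\tau2)\overline{f(t-\tfrac\tau2)}\rme^{-2\pi\rmi t\xi}\dd t
    = \int_\bbR \hat f(\eta+\tfrac\xi2)\overline{\hat f(\eta-\tfrac\xi2)}\rme^{2\pi\rmi\eta\tau}\dd\eta.
\end{equation}
The \emph{length} of a compactly supported function is the length of the smallest interval containing its support. If $\phi$ has length $L$, then $\calA\phi(\tau,\xi)$ is entire in $\xi$ and vanishes for $\abs\tau\geq L$. The \emph{singular set} $\Sigma$ of $\phi$ is the complement of the largest open set on which $\phi$ agrees almost everywhere with a real-analytic function.

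\medskip\noindent
Whenever two signals $f,g\in\PW^2_B$ are compared, we put
\[
    D := \abs{\calV_\phi f}^2-\abs{\calV_\phi g}^2, \qquad
    \Delta := \calA f-\calA g, \qquad
    M := \Delta\cdot\overline{\calA\phi}.
\]
By \eqref{eq:amb}, $\Delta(\cdot,\xi)\in\PW^1_B$, and $\Delta$ is continuous on $\bbC\times\bbR$, is bounded by $C\rme^{2\pi B\abs\tau}$ and vanishes for $\abs\xi\geq2B$. Moreover, $\Delta=0$ if and only if $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$. We start from the standard relation between $D$ and $M$ and from its aliased form. A discrete counterpart of the latter is used in \cite{PMVI}.

\begin{lemma}[Aliased ambiguity function relation]\label{lem:alias}
We have $\calF D(\xi,-\tau)=M(\tau,\xi)$. If $\phi$ has compact support, then
\begin{equation}\label{eq:inversion}
    D(x,\omega)=\iint_{\bbR^2} M(\tau,\xi)\rme^{2\pi\rmi(x\xi-\omega\tau)}\dd\tau\dd\xi, \qquad x,\omega\in\bbR.
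\end{equation}
If, in addition, $D$ vanishes on a lattice $\Lambda\subset\bbR^2$, then
\begin{equation}\label{eq:alias}
    \sum_{\lambda\in\Lambda^\circ}M(z+\lambda)=0, \qquad z\in\bbR^2,
\end{equation}
where $\Lambda^\circ:=\{(\tau,\xi) : x\xi-\omega\tau\in\bbZ \text{ for all }(x,\omega)\in\Lambda\}$.
\end{lemma}

\begin{proof}
For the first identity, see \cite[Lemma 1.1]{AW21}. If $\phi$ has compact support, then $M$ is continuous with compact support, and \eqref{eq:inversion} is Fourier inversion. The sum in \eqref{eq:alias} is continuous and periodic, and its Fourier coefficients are multiples of the values of $D$ on $\Lambda$.
\end{proof}

\noindent
We will use the following three known results.

\begin{theorem}[Titchmarsh, Cartwright, Levinson; see {\cite[Chapter III]{Koosis}}]\label{thm:cartwright}
Let $u\in L^1(\bbR)$ be non-zero and compactly supported, with length $\ell$. Then
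\[
    \int_\bbR\frac{\log\abs{\hat u(\omega)}}{1+\omega^2}\dd\omega>-\infty .
\]
Counted with multiplicity, $\hat u$ has $\ell r+o(r)$ zeros in each of the half-discs $\{\abs z\leq r,\ \re z\geq0\}$ and $\{\abs z\leq r,\ \re z<0\}$, as $r\to\infty$.
\end{theorem}

\begin{theorem}[Weyl; see {\cite[Chapter 1, Section 4]{KN}}]\label{thm:weyl}
Let $(N_j)$ be a real sequence with $N_{j+1}\geq N_j+1$. Then $(N_jy)$ is equidistributed modulo one for almost every $y\in\bbR$.
\end{theorem}

\begin{theorem}[Cross theorem; a special case of {\cite[Theorem 1.4]{JP}}]\label{thm:cross}
Let $J,E\subset\bbR$ be non-degenerate compact intervals and $X:=(J\times\bbC)\cup(\bbC\times E)$. Let $S\subset X$ be closed and disjoint from $J\times E$, and let $R:X\setminus S\to\bbC$. Suppose that, on each of the lines $\{\tau\}\times\bbC$, $\tau\in J$, and $\bbC\times\{\xi\}$, $\xi\in E$, the set $S$ is discrete and $R$ extends to a meromorphic function. Then $R$ is the restriction of a meromorphic function on $\bbC^2$.
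\end{theorem}

\paragraph{Outline}
Section \ref{sec:sparse} treats arbitrarily sparse lattices. We prove the main result in Subsection \ref{ssec:all}, and in Subsection \ref{ssec:piecewise} we give an explicit criterion suited to piecewise analytic windows. Section \ref{sec:rect} treats rectangular lattices. The theorem and its sharpness are in Subsection \ref{ssec:nyquist}, and the lemma behind it is proved in Subsections \ref{ssec:zeros} and \ref{ssec:sing}. In Section \ref{sec:general}, we drop the support assumption on the window and take one sample per time step. Section \ref{sec:examples} applies the results to common windows. Three elementary lemmas are proved in the appendices.

\section{Sparse lattices}\label{sec:sparse}

\subsection{Reconstruction with an arbitrary compactly supported window}\label{ssec:all}

We will separate the aliased terms by their behaviour at high frequencies. This is possible because the Fourier transform of a compactly supported function decays so slowly that suitably normalised translates of it have a non-zero limit.

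\begin{lemma}\label{lem:limit}
Let $(v_m)$ be a finite family of non-zero continuous functions supported in $[-L,L]$. There are real numbers $N_j$ with $N_{j+1}\geq N_j+1$, numbers $c_j>0$, and distributions $\nu_m$ supported in $[-L,L]$, not all zero, such that
\[
    c_j\,\hat v_m(\cdot+N_j)\to\hat\nu_m \qquad (j\to\infty)
\]
locally uniformly for every $m$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:limit}.
\end{proof}

\noindent
A single limit of this kind may carry little information, since the $\nu_m$ can be point masses. In the next proof, we therefore use each limit to find just one zero of an unknown entire function, divide it out, and start again.

\begin{lemma}\label{lem:independence}
Let $\gamma$ be irrational, let $Z\subset\bbZ$ be finite and let $u_m$, $m\in Z$, be non-zero continuous functions supported in $[-L,L]$. For almost every $b>0$, the only functions $p_m\in\PW^1$ satisfying
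\begin{equation}\label{eq:system}
    \sum_{m\in Z}\rme^{2\pi\rmi\gamma mk}\,\calF(p_mu_m)(bk)=0, \qquad k\in\bbZ,
\end{equation}
are $p_m=0$, $m\in Z$.
\end{lemma}

\begin{proof}
\emph{Step 1: a common zero.} We claim that there are $m_*\in Z$, $\tau_*\in[-L,L]$ and a null set, depending only on $(u_m)$ and $\gamma$, such that for $b$ outside the null set every solution of \eqref{eq:system} has $p_{m_*}(\tau_*)=0$.

Apply Lemma \ref{lem:limit} to $(u_m)$. Choose $m_*$ with $\nu_{m_*}\neq0$ and $\tau_*\in\supp\nu_{m_*}$. Since $\gamma$ is irrational, Theorem \ref{thm:weyl} shows that, for almost every $b$, the sequence $N_j(l+\gamma l')/b$ is equidistributed modulo one for all $(l,l')\in\bbZ^2\setminus\{0\}$. Fix such a $b$. By Weyl's criterion, $(N_j/b,\gamma N_j/b)$ is equidistributed in $\bbR^2/\bbZ^2$.

Let $(p_m)$ solve \eqref{eq:system}. As $\hat p_m$ is integrable with compact support,
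\[
    c_j\,\calF(p_mu_m)(\cdot+N_j)=\hat p_m*\big(c_j\hat u_m(\cdot+N_j)\big)\to\hat p_m*\hat\nu_m=\calF(p_m\nu_m)
\]
locally uniformly. Given $\omega,s\in\bbR$, pass to a subsequence along which $(N_j+\omega)/b\to0$ and $\gamma(N_j+\omega)/b\to s$ modulo one. If $k_j$ is an integer nearest to $(N_j+\omega)/b$, then $bk_j-N_j\to\omega$, and $\gamma k_j\to s$ modulo one. We put $k=k_j$ in \eqref{eq:system}, multiply by $c_j$ and obtain in the limit
\[
    \sum_{m\in Z}\rme^{2\pi\rmi ms}\,\calF(p_m\nu_m)(\omega)=0 .
\]
Since $s$ and $\omega$ are arbitrary, $p_m\nu_m=0$ for every $m$. In particular, $p_{m_*}(\tau_*)=0$.

\emph{Step 2: iteration.} Replace $u_{m_*}$ by $(\cdot-\tau_*)u_{m_*}$ and $p_{m_*}$ by $p_{m_*}/(\cdot-\tau_*)$. The latter function is of exponential type and square-integrable on $\bbR$, so it lies in $\PW^2\subset\PW^1$. Equation \eqref{eq:system} is unchanged, and Step 1 applies to the new family $(u_m)$. Repeating this gives a sequence of pairs $(m_*,\tau_*)$ and a sequence of null sets, none of which depends on $b$ or on the solution. Some index $m_0$ occurs infinitely often. For $b$ outside the union of the null sets, the component $p_{m_0}$ of any solution of the original system has infinitely many zeros in $[-L,L]$, counted with multiplicity. Hence $p_{m_0}=0$. We remove $m_0$ from $Z$ and conclude by induction on the size of $Z$.
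\end{proof}

\noindent
We can now prove the main result.

\begin{theorem}\label{thm:sparse}
Let $\phi\in L^2(\bbR)$ be non-zero with compact support, let $a>0$ and let $\gamma$ be irrational. There is a null set $\mathcal N\subset(0,\infty)$ such that, for every $b\in(0,\infty)\setminus\mathcal N$ and all $f,g\in\PW^2$, these statements are equivalent:
\begin{enumerate}
    \item $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$.
    \item $\abs{\calV_\phi f(a(n+\gamma k),bk)}=\abs{\calV_\phi g(a(n+\gamma k),bk)}$ for all $n,k\in\bbZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\hat\phi\neq0$ almost everywhere, \eqref{eq:amb} shows that $\calA\phi(\cdot,\xi)$ is a non-zero function for every real $\xi$. For each $\xi\in\bbQ$ and $r\in\bbN$, apply Lemma \ref{lem:independence} to
\[
    u_m:=\overline{\calA\phi(\cdot,\xi+m/a)}, \qquad \abs m\leq r,
\]
and let $\mathcal N$ be the union of the countably many exceptional sets.

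Clearly 1 implies 2. Suppose that $b\notin\mathcal N$, that $f,g\in\PW^2_B$ and that 2 holds. Fix $k$. By \eqref{eq:inversion}, the continuous, compactly supported function
\[
    G(\xi):=\rme^{2\pi\rmi a\gamma k\xi}\,\calF\big(M(\cdot,\xi)\big)(bk)
\]
satisfies $\int G(\xi)\rme^{2\pi\rmi an\xi}\dd\xi=0$ for all $n\in\bbZ$. Therefore $\sum_mG(\xi+m/a)=0$ for every $\xi$. For $\xi\in\bbQ$ and $r\geq a(2B+\abs\xi)$, this is \eqref{eq:system} with $p_m=\Delta(\cdot,\xi+m/a)$. It follows that $\Delta(\cdot,\xi)=0$ for all rational $\xi$, and $\Delta=0$ by continuity.
\end{proof}

\begin{remark}
The lattice \eqref{eq:staggered} has density $1/(ab)$, and its points are at distance at least $\min(a,b)$ from each other. Both $a$ and $b$ may be as large as we like. The shift between consecutive rows cannot be omitted, by Example \ref{ex:sharp} below.
\end{remark}

\subsection{Reconstruction with a piecewise analytic window}\label{ssec:piecewise}

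The null set above is not explicit. If the window has few singularities, there is a simple criterion which applies to lattices of any shape.

\begin{theorem}\label{thm:explicit}
Let $\phi\in L^2(\bbR)$ be non-zero and compactly supported, with length $L$ and singular set $\Sigma$. Let $\Lambda\subset\bbR^2$ be a lattice such that
\[
    L+\tau\notin\Sigma-\Sigma \qquad\text{for all }(\tau,\xi)\in\Lambda^\circ\setminus\{0\}.
\]
For $f,g\in\PW^2$, these statements are equivalent:
\begin{enumerate}
    \item $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$.
    \item $\abs{\calV_\phi f}=\abs{\calV_\phi g}$ on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall why $\calA\phi(\cdot,\xi)$ is real-analytic near any $\tau_0\notin\Sigma-\Sigma$. Take a real $\chi\in C_c^\infty(\bbR)$ which equals $1$ near $\Sigma+\tau_0$ and $0$ near $\Sigma$. For small real $h$, the substitution $t=s+h\chi(s)$ gives
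\begin{multline*}
    \rme^{-\pi\rmi(\tau_0+h)\xi}\calA\phi(\tau_0+h,\xi)
    =\int_\bbR\phi(t)\overline\phi(t-\tau_0-h)\rme^{-2\pi\rmi t\xi}\dd t\\
    =\int_\bbR\phi\big(s+h\chi(s)\big)\,\overline\phi\big(s-\tau_0-h(1-\chi(s))\big)\,
    \rme^{-2\pi\rmi(s+h\chi(s))\xi}\,(1+h\chi'(s))\dd s .
\end{multline*}
Each of the first two factors depends on $h$ only where its argument stays a fixed distance away from $\Sigma$. The last integral is thus holomorphic in $h$ near $0$.

Now assume 2 and fix $\xi$. By \eqref{eq:alias}, $M(\tau,\xi)$ is minus the sum of the terms $M((\tau,\xi)+\lambda)$ with $\lambda\neq0$. Near $\tau=L$, this is a finite sum of real-analytic functions. As $M(\tau,\xi)=0$ for $\tau\geq L$, the function $M(\cdot,\xi)$ vanishes in a neighbourhood of $L$. By Titchmarsh's convolution theorem, $L\in\supp\calA\phi(\cdot,\xi)$. So the entire function $\Delta(\cdot,\xi)$ vanishes on an interval, and 1 follows. The converse is clear.
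\end{proof}

\begin{remark}
If $\Sigma$ is finite, then every lattice satisfies the hypothesis after a rotation by any angle outside a countable set.
\end{remark}

\section{Rectangular lattices}\label{sec:rect}

\subsection{Reconstruction at the Nyquist rate}\label{ssec:nyquist}

On a rectangular lattice, several terms of \eqref{eq:alias} share the same value of $\tau$, and the arguments above do not separate them. If $a\leq1/(2B)$, there are at most two such terms. The next lemma says that they cannot cancel.

\begin{lemma}\label{lem:key}
Let $\phi\in L^2(\bbR)$ be non-zero with compact support, let $a>0$ and put $c:=1/a$. Assume at least one of the following:
\begin{itemize}
    \item[\upshape(Z)] No two zeros of the entire function $\calF(\abs\phi^2)$ differ by $1/a$.
    \item[\upshape(S)] The singular set of $\phi$ has Lebesgue measure zero.
\end{itemize}
Let $P,Q$ be continuous on $\bbC\times(0,c)$, entire in the first variable $\tau$ and bounded by $C\rme^{C\abs\tau}$. If, for some $\delta>0$,
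\begin{equation}\label{eq:key}
    P(\tau,\xi)\,\calA\phi(\tau,\xi)=Q(\tau,\xi)\,\calA\phi(\tau,\xi-c), \qquad \tau\in[-\delta,\delta],\ \xi\in(0,c),
\end{equation}
then $P=0$.
\end{lemma}

\noindent
We prove this in the next two subsections, and first draw the conclusion.

\begin{theorem}\label{thm:nyquist}
Let $B>0$ and let $\phi\in L^2(\bbR)$ be non-zero and compactly supported, with length $L$. Let
\[
    0<a\leq\frac1{2B}, \qquad 0<b<\frac1L,
\]
and assume {\upshape(Z)} or {\upshape(S)}. For $f,g\in\PW^2_B$, these statements are equivalent:
\begin{enumerate}
    \item $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$.
    \item $\abs{\calV_\phi f(an,bk)}=\abs{\calV_\phi g(an,bk)}$ for all $n,k\in\bbZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Assume 2, so that \eqref{eq:alias} holds with $\Lambda^\circ=b^{-1}\bbZ\times c\bbZ$, where $c=1/a\geq2B$. The function $M(\tau,\xi)$ vanishes if $\abs\tau\geq L$ or $\abs\xi\geq c$. For $\abs\tau\leq1/b-L$ and $0<\xi<c$, the sum therefore reduces to
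\[
    M(\tau,\xi)+M(\tau,\xi-c)=0 .
\]
The complex conjugate of this equation is \eqref{eq:key} with $P(\tau,\xi)=\overline{\Delta(\bar\tau,\xi)}$ and $Q(\tau,\xi)=-\overline{\Delta(\bar\tau,\xi-c)}$. By Lemma \ref{lem:key}, $\Delta(\cdot,\xi)=0$ for $0<\xi<c$, and hence for all $\xi\geq0$. Since $\Delta(-\tau,-\xi)=\overline{\Delta(\tau,\xi)}$ on $\bbR^2$, we get $\Delta=0$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
    \item For any given window, {\upshape(Z)} holds for all but countably many $a$. Condition {\upshape(S)} does not involve $a$ and holds for every piecewise analytic window. We do not know whether the theorem is true with neither condition, nor whether the bound on $b$ is optimal.
    \item By \eqref{eq:stft}, the functions $\calV_\phi f(\cdot,\omega)$ and $\calV_\phi f(x,\cdot)$ have their spectra in intervals of lengths $2B$ and $L$. The two bounds are thus the Nyquist steps of the STFT with its phase.
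\end{enumerate}
\end{remark}

\noindent
The bound on $a$ cannot be improved, even for real signals, a real window and all frequencies. The example uses the classical device of flipping a zero of a Fourier transform.

\begin{example}\label{ex:sharp}
Let $a>1/(2B)$ and $\phi=\chi_{[0,Na]}$ with any $N\in\bbN$. Put $\epsilon:=B-1/(2a)$ and $h(t):=\sin(\pi t/a)\sinc(2\epsilon t)$, where $\sinc t=\sin(\pi t)/(\pi t)$. The functions $f_\pm:=h'\pm h$ are real-valued, lie in $\PW^2_B$ and are linearly independent. As $h$ vanishes on $a\bbZ$, integration by parts gives
\[
    \calV_\phi f_\pm(an,\omega)=(2\pi\rmi\omega\pm1)\,\calV_\phi h(an,\omega).
\]
Hence $\abs{\calV_\phi f_+}=\abs{\calV_\phi f_-}$ on $a\bbZ\times\bbR$.
\end{example}

\noindent
Both cases of Lemma \ref{lem:key} are proved by contradiction, from the same set-up. Translating the window only multiplies $Q$ in \eqref{eq:key} by a constant, so we may assume that $\phi$ has length $L$, is supported in $[-L/2,L/2]$ and has $\norm\phi_2=1$. Write $A:=\calA\phi$. Then
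\begin{equation}\label{eq:type}
    \abs{A(\tau,\xi)}\leq\rme^{\pi(L-\abs\tau)\abs{\im\xi}}, \qquad \tau\in[-L,L],\ \xi\in\bbC .
\end{equation}
Suppose that $P\neq0$. The set of $\xi$ with $P(\cdot,\xi)\neq0$ is open, and $A(0,\cdot)=\calF(\abs\phi^2)$ has isolated zeros. After decreasing $\delta$, we can therefore find intervals $I=[-\delta,\delta]$ and $E=[\xi_0-\epsilon,\xi_0+\epsilon]\subset(0,c)$, and a non-degenerate compact interval $J\subset I$, such that
\begin{equation}\label{eq:setup}
    A(\tau,\xi)A(\tau,\xi-c)\neq0\ \text{ on } I\times E, \qquad P(\tau,\xi)\neq0\ \text{ on } J\times E.
\end{equation}
By \eqref{eq:key}, $Q$ has no zeros on $J\times E$ either.

\subsection{Using the zeros of the ambiguity function}\label{ssec:zeros}

The exponent $L-\abs\tau$ in \eqref{eq:type} has a concave corner at $\tau=0$. We will transfer this corner to subharmonic functions of $\tau$, for which it is ruled out by the following fact.

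\begin{lemma}\label{lem:corner}
For every $K>0$ there is $\beta>0$ with the following property. If $U$ is subharmonic near the closed unit disc, $U\leq K$ on that disc, and $U(x)\leq-\abs x$ for all but countably many $x\in[-1,1]$, then $U(0)\leq-\beta$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:corner}.
\end{proof}

\noindent
The upper bound $K$ will come from the convexity of logarithmic means, a standard tool in the growth theory of entire functions of several variables \cite{Ronkin}.

\begin{proof}[Proof of Lemma \ref{lem:key} under {\upshape(Z)}]
\emph{Step 1: continuation to $\bbC^2$.} Define $R:=A(\tau,\xi)/A(\tau,\xi-c)$ on $J\times\bbC$ and $R:=Q/P$ on $\bbC\times E$, outside the union $S$ of the zero sets of the two denominators. By \eqref{eq:key} and \eqref{eq:setup}, the definitions agree on $J\times E$ and Theorem \ref{thm:cross} applies. By Poincar\'e's theorem, the resulting meromorphic function is a quotient $H/H_1$ of entire functions on $\bbC^2$ whose common zeros form a discrete set.

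We have $HP=H_1Q$ on $J\times E$, and thus on $\bbC\times E$. Together with \eqref{eq:key} and continuity, this gives
\begin{equation}\label{eq:divide}
    H(\tau,\xi)A(\tau,\xi-c)=H_1(\tau,\xi)A(\tau,\xi)
\end{equation}
on $I\times E$, and thus on $I\times\bbC$. We read off three divisibility relations between entire functions of one variable:
\begin{itemize}
    \item[(i)] $H(\tau,\cdot)$ divides $A(\tau,\cdot)$ for all but countably many $\tau\in I$.
    \item[(ii)] $H(\cdot,\xi)$ divides $Q(\cdot,\xi)$ for all but countably many $\xi\in E$.
    \item[(iii)] $A(0,\cdot)$ divides $H(0,\cdot)$, which is not identically zero.
\end{itemize}
Indeed, (i) and (ii) hold on every line that avoids the common zeros of $H$ and $H_1$. In (iii), divisibility follows from (Z). If $H(0,\cdot)$ vanished identically, then so would $H_1(0,\cdot)$ by \eqref{eq:divide}, which is impossible.

\emph{Step 2: means over ellipses.} For a non-zero entire function $h$ and $s\geq0$, put
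\[
    \langle h\rangle_s:=\frac1{2\pi}\int_0^{2\pi}\log\abs{h(\xi_0+\epsilon\cos(\theta+\rmi s))}\dd\theta .
\]
Jensen's formula takes the form
\begin{equation}\label{eq:jensen}
    \langle h\rangle_s-\langle h\rangle_0=\int_0^sn_h(s')\dd s',
\end{equation}
where $n_h(s)$ counts the zeros of $h$ inside the ellipse with centre $\xi_0$ and semi-axes $\epsilon\cosh s$ and $\epsilon\sinh s$. The functions $u_s(\tau):=\langle H(\tau,\cdot)\rangle_s$ are subharmonic on $\bbC$ and increase with $s$.

Let $\kappa_s:=2\epsilon\sinh s$. By \eqref{eq:type}, $\langle A(\tau,\cdot)\rangle_s\leq(L-\abs\tau)\kappa_s$ on $I$. Also, $u_0$ is bounded above on $I$, and $\langle A(\tau,\cdot)\rangle_0$ is bounded below there by \eqref{eq:setup}. So (i) and \eqref{eq:jensen} give a constant $C_0$ such that
\begin{equation}\label{eq:upper}
    u_s(\tau)\leq(L-\abs\tau)\kappa_s+C_0
\end{equation}
for all $s\geq0$ and all but countably many $\tau\in I$. By Theorem \ref{thm:cartwright}, $A(0,\cdot)$ has $(L+o(1))\kappa_s$ zeros inside the ellipse. So (iii) and \eqref{eq:jensen} give
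\begin{equation}\label{eq:lower}
    u_s(0)\geq(L-o(1))\kappa_s \qquad (s\to\infty).
\end{equation}

\emph{Step 3: a bound for complex $\tau$.} Consider
\[
    \Gamma(t,s):=\frac1{2\pi}\int_0^{2\pi}u_s(\delta\cos(\theta+\rmi t))\dd\theta, \qquad t,s\geq0 .
\]
This is the mean of the plurisubharmonic function $\log\abs{H(\delta\cos z,\xi_0+\epsilon\cos w)}$ over $\re z$ and $\re w$. Hence $\Gamma$ is finite and convex. By \eqref{eq:upper}, $\Gamma(0,s)\leq C\rme^s$.

Jensen's formula centred at a point of $J$ shows that $Q(\cdot,\xi)$ has at most $Cr$ zeros in $\abs\tau\leq r$, uniformly for $r\geq1$ and $\xi\in E$. By (ii), the same is true of $H(\cdot,\xi)$ for almost every $\xi\in E$. Formula \eqref{eq:jensen} for the ellipses around $I$ now yields $\Gamma(t,0)\leq C\rme^t$. By convexity,
\[
    \Gamma(1,s)\leq\frac1{1+s}\Gamma(1+s,0)+\frac s{1+s}\Gamma(0,1+s)\leq C\rme^{1+s}.
\]
Since $u_s\geq u_0$, we have $u_s^+\leq u_s+u_0^-$. The function $u_0$ is integrable on the ellipse $\{\delta\cos(\theta+\rmi)\}$, so the integral of $u_s^+$ over this ellipse is $O(\rme^s)$. The disc $\abs\tau\leq\delta$ lies strictly inside it, because $\sinh1>1$. The Poisson kernel of the ellipse is bounded for points of that disc, and we obtain
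\begin{equation}\label{eq:disc}
    u_s(\tau)\leq C\rme^s, \qquad \tau\in\bbC,\ \abs\tau\leq\delta .
\end{equation}

\emph{Step 4: the contradiction.} For $s\geq1$, let $U_s(z):=(u_s(\delta z)-L\kappa_s-C_0)/(\delta\kappa_s)$. By \eqref{eq:upper} and \eqref{eq:disc}, these functions satisfy the hypotheses of Lemma \ref{lem:corner} with $K$ independent of $s$. Thus $U_s(0)\leq-\beta$ for all $s\geq1$, which contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Using the singularities of the window}\label{ssec:sing}

Condition (Z) fails in a common case, namely for a rectangular window whose length is a multiple of $a$. Under (S), we show instead that the high-frequency part of the window satisfies the same relation as the window itself, although it is concentrated on $\Sigma$. The tools, Gaussian (FBI) filters and limit measures, are borrowed from microlocal analysis \cite{Martinez}. We need only one estimate.

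\begin{lemma}\label{lem:gauss}
Let $\rho$ be holomorphic near the square $\abs{\re\tau},\abs{\im\tau}\leq r$, with $\abs\rho\leq K$ on it. For all $N>0$ and $y\in\bbR$,
\[
    \abs{\sqrt N\int_{-r}^r\rho(\tau)\rme^{-\pi N\tau^2+2\pi\rmi Ny\tau}\dd\tau}
    \leq K\left(\rme^{-\pi Ny^2}+(1+2r\sqrt N)\,\rme^{-\pi Nr^2}\right).
\]
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:gauss}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key} under {\upshape(S)}]
For $N\in\bbN$, define
\[
    G_N(\eta):=\rme^{-\pi(\eta-N)^2/N}, \qquad \hat\phi_N:=G_N^{1/2}\hat\phi, \qquad
    \sigma_N:=\norm{\phi_N}_2^2,
\]
and let $\mu_N$ be the probability measure with density $\abs{\phi_N}^2/\sigma_N$. By Jensen's inequality,
\[
    1\geq\sigma_N\geq\exp\Big(-\pi+2\int_N^{N+1}\log\lvert\hat\phi(\eta)\rvert\dd\eta\Big).
\]
By Theorem \ref{thm:cartwright}, there is thus a sequence of $N\to\infty$ along which $\sigma_N=\rme^{-o(N)}$. We restrict $N$ to this sequence. Every quantity that is exponentially small in $N$ is then $o(\sigma_N)$.

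\emph{Step 1: a limit measure on $\Sigma$.} We have
\[
    \phi_N(t)=\sqrt{2N}\int_\bbR\phi(t-\tau)\rme^{-2\pi N\tau^2+2\pi\rmi N\tau}\dd\tau .
\]
Fix $d>0$. By compactness, there are $r,K>0$ such that $\phi(t-\cdot)$ satisfies the hypothesis of Lemma \ref{lem:gauss} whenever $\dist(t,\Sigma)\geq d$. That lemma, with $2N$ in place of $N$ and $y=1/2$, shows that the integral over $\abs\tau\leq r$ is exponentially small, uniformly in these $t$. It also vanishes for $t$ outside a fixed compact set. The integral over $\abs\tau>r$ has exponentially small $L^2$-norm in $t$, by Young's inequality. Hence $\mu_N(\{t:\dist(t,\Sigma)\geq d\})\to0$. Along a subsequence, $\mu_N$ converges weakly to a probability measure $\mu$ supported in $\Sigma$.

\emph{Step 2: the relation passes to $\mu$.} For real $\xi$, write $\Phi_\xi(\eta):=\hat\phi(\eta+\xi/2)\overline{\hat\phi(\eta-\xi/2)}$ and
\[
    T_N(\xi):=\sqrt N\int_\bbR A(\tau,\xi)\rme^{-\pi N\tau^2-2\pi\rmi N\tau}\dd\tau=\int_\bbR G_N\Phi_\xi\dd\eta,
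\]
where we used \eqref{eq:amb}. From $G_N(\eta)=\rme^{\pi\xi^2/(4N)}\big(G_N(\eta+\xi/2)G_N(\eta-\xi/2)\big)^{1/2}$ we obtain
\begin{equation}\label{eq:TN}
    T_N(\xi)=\rme^{\pi\xi^2/(4N)}\sigma_N\,\hat\mu_N(\xi), \qquad
    \int_\bbR G_N\abs{\Phi_\xi}\dd\eta\leq\rme^{\pi\xi^2/(4N)}\sigma_N .
\end{equation}

Fix $\xi\in E$. The meromorphic function $R:=Q(\cdot,\xi)/P(\cdot,\xi)$ agrees on $I$, outside a finite set, with the continuous function $A(\cdot,\xi)/A(\cdot,\xi-c)$. It is therefore holomorphic near $0$, with $R(0)=A(0,\xi)/A(0,\xi-c)$. Given $\varepsilon>0$, choose $r\in(0,\delta)$ so small that $\rho:=R-R(0)$ satisfies the hypothesis of Lemma \ref{lem:gauss} with $K=\varepsilon$. On $[-r,r]$ we have
\[
    A(\tau,\xi)-R(0)A(\tau,\xi-c)=\rho(\tau)A(\tau,\xi-c).
\]
The range $\abs\tau>r$ contributes an exponentially small amount to $T_N$, so
\[
    T_N(\xi)-R(0)T_N(\xi-c)
    =\int_\bbR\Phi_{\xi-c}(\eta)\,\sqrt N\int_{-r}^r\rho(\tau)\rme^{-\pi N\tau^2+2\pi\rmi(\eta-N)\tau}\dd\tau\dd\eta+o(\sigma_N).
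\]
By Lemma \ref{lem:gauss} with $y=(\eta-N)/N$, the modulus of the right-hand side is at most $\varepsilon\int G_N\abs{\Phi_{\xi-c}}\dd\eta+o(\sigma_N)$. We divide by $\sigma_N$, use \eqref{eq:TN}, and let first $N\to\infty$ and then $\varepsilon\to0$. The result is $\hat\mu(\xi)=R(0)\hat\mu(\xi-c)$, that is,
\[
    \frac{\hat\mu(\xi)}{A(0,\xi)}=\frac{\hat\mu(\xi-c)}{A(0,\xi-c)}, \qquad \xi\in E.
\]

\emph{Step 3: the contradiction.} The function $\hat\mu/A(0,\cdot)$ is meromorphic on $\bbC$, so it is $c$-periodic. Its value at $0$ is $1$. Hence $\hat\mu(kc)=\calF(\abs\phi^2)(kc)$ for all $k\in\bbZ$, which means that $\mu$ and $\abs\phi^2\dd t$ have the same image on the circle $\bbR/a\bbZ$. The first image is a probability measure carried by a null set, by (S). The second is absolutely continuous. This is impossible.
\end{proof}

\section{General windows}\label{sec:general}

The theorem of Alaifari and Wellershoff uses one sample per time step and does not require the window to have compact support. Both features can be kept for complex signals if the frequency is allowed to change from time to time. The argument is much simpler than those above. It relies on the classical fact that long blocks of samples form a set of uniqueness; a related use of lacunary sets is made in \cite[Theorem 1.12]{GLS}. The passage from the full spectrogram to the signal is essentially known, see \cite{Bartusel} and \cite[Theorem 1.13]{GLS}.

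Let $(q_j)_{j\geq0}$ be a sequence in which every rational number occurs infinitely often, and put $\omega_n:=q_j$ for $2^j\leq n<2^{j+1}$.

\begin{theorem}\label{thm:general}
Let $B>0$ and $0<a<1/(4B)$. For $\phi\in L^2(\bbR)$, these statements are equivalent:
\begin{enumerate}
    \item The closure of $\supp\hat\phi-\supp\hat\phi$ contains $[-2B,2B]$.
    \item The numbers $\abs{\calV_\phi f(an,\omega_n)}$, $n\geq1$, determine every $f\in\PW^2_B$ up to global phase.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1, and let $f,g\in\PW^2_B$ have the same samples. For $q\in\bbQ$, we have $D(\cdot,q)\in\PW^1_{2B}$ by \eqref{eq:stft}. If this function were non-zero, it would have at most $4Br+o(r)$ zeros in $(r,2r]$, by Theorem \ref{thm:cartwright}. But it has at least $r/a-1$ zeros there whenever $r=2^ja$ and $q_j=q$. Hence $D=0$ by continuity, and so $M=0$. By \eqref{eq:amb}, $\calA\phi(\cdot,\xi)$ is non-zero exactly when $\int\lvert\hat\phi(\eta+\xi)\hat\phi(\eta)\rvert\dd\eta>0$. By 1 and Tonelli's theorem, such $\xi$ are dense in $[-2B,2B]$. For each of them, $\Delta(\cdot,\xi)$ vanishes on an interval and thus identically. Therefore $\Delta=0$.

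If 1 fails, there are disjoint intervals $J_1,J_2\subset[-B,B]$ such that $J_1-J_2$ does not meet $\supp\hat\phi-\supp\hat\phi$. No translate of $\supp\hat\phi$ meets both intervals. By \eqref{eq:stft}, the signals with Fourier transforms $\chi_{J_1}\pm\chi_{J_2}$ have the same STFT magnitudes everywhere.
\end{proof}

\noindent
Condition 1 holds if $\hat\phi\neq0$ almost everywhere on $(-B,B)$, so all windows of \cite[Theorem 2.5]{AW21} are covered. The step $1/(4B)$ itself, which suffices for real signals, cannot be reached by any choice of frequencies.

\begin{example}
Let $a=1/(4B)$, let $\hat\phi(\eta)=(\eta+3\rmi B)^{-1}$ and let $(\omega_n)_{n\in\bbZ}$ be any real sequence. With $\zeta_n:=\omega_n+3\rmi B$, formula \eqref{eq:stft} gives $\abs{\calV_\phi f(an,\omega_n)}=\abs{\ell_n(f)/\zeta_n}$, where
\[
    \ell_n(f):=f(an)+\sum_{k\geq1}\zeta_n^{-k}\int_{-B}^B\eta^k\hat f(\eta)\rme^{2\pi\rmi an\eta}\dd\eta .
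\]
Restrict $n$ to the even or to the odd integers. The first term is then $\sqrt{2B}$ times a unitary map from $\PW^2_B$ onto $\ell^2$, and the sum has norm at most $\sqrt{2B}\sum_{k\geq1}3^{-k}<\sqrt{2B}$. So both restrictions are isomorphisms.

Choose $u\neq0$ with $\ell_n(u)=0$ for all even $n\neq0$. The functions $v$ with $\ell_n(v)=0$ for all odd $n\notin\{1,3,5\}$ form a space of real dimension six. The four conditions $\re(\ell_n(u)\overline{\ell_n(v)})=0$, $n\in\{0,1,3,5\}$, leave at least two dimensions, so there is a solution $v\notin\rmi\bbR u$. Then $u+v$ and $u-v$ have the same samples but do not agree up to global phase.
\end{example}

\section{Examples}\label{sec:examples}

We begin with the windows used in practice. The rectangular, Hann, Hamming and Kaiser windows, the B-splines and the truncated Gaussians all have finite singular sets. For each of them, Theorem \ref{thm:nyquist} applies to every $a\leq1/(2B)$, and Theorem \ref{thm:explicit} applies to all but countably many rotations of any lattice. For a concrete case, take the rectangular or the Hann window of length one, so that $\Sigma-\Sigma=\{0,\pm1\}$. The lattice \eqref{eq:staggered} has
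\[
    \Lambda^\circ=\{((j+\gamma m)/b,\,m/a):j,m\in\bbZ\}.
\]
With $\gamma=\sqrt2$, any $a>0$ and any $b\in\sqrt3\,\bbN$, no non-zero point of $\Lambda^\circ$ has first coordinate $0$, $-1$ or $-2$. Each of these lattices therefore determines all bandlimited signals.

\medskip\noindent
Next, let $\phi(t)=\rme^{-\pi t^2}$. Here the Nyquist step is not enough, as a bandlimited variant of the counterexamples in \cite{AW22} shows. By \eqref{eq:stft}, $\abs{\calV_\phi f(x,\omega)}=\rme^{-\pi\omega^2}\abs{h(x-\rmi\omega)}$, where $\hat h(\eta)=\rme^{-\pi\eta^2}\hat f(\eta)$. For $a>1/(4B)$ and $\epsilon:=B-1/(4a)$, the linearly independent functions
\[
    h_\pm(z):=\sinc(2\epsilon z)\,\rme^{-\pi\rmi z/(2a)}\big(\rme^{\pi\rmi z/a}\pm\rmi\big)
\]
lie in $\PW^2_B$ and have the same modulus whenever $\re z\in a\bbZ$. So compact support cannot be dropped from Theorem \ref{thm:nyquist}. Truncating the Gaussian, however far out, at least doubles the admissible time step.

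\medskip\noindent
On the lattices \eqref{eq:staggered}, the Gaussian and all Hermite windows do satisfy the conclusion of Theorem \ref{thm:sparse}, with no exceptional $b$. For these windows, $\hat\phi$ is a polynomial times $\rme^{-\pi\eta^2}$. By \eqref{eq:stft}, $F(x,\omega):=\rme^{2\pi\omega^2}D(x,\omega)$ is then entire on $\bbC^2$. Suppose that $D$ vanishes on the lattice, and let $(x_0,\omega_0)$ be a lattice point with $0<\abs{x_0}<1/(4B)$. The function $z\mapsto F(zx_0,z\omega_0)$ is of exponential type and vanishes on $\bbZ$. On the imaginary axis, it is bounded by a polynomial times $\rme^{4\pi B\abs{x_0z}}$. Since $4\pi B\abs{x_0}<\pi$, it is zero by Carlson's theorem. As $\gamma$ is irrational, such points lie on infinitely many lines through the origin. Every homogeneous part of $F$ therefore vanishes, so $D=0$. Finally, $\calA\phi$ is real-analytic and non-zero, so $M=0$ gives $\Delta=0$.

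\medskip\noindent
By the identity $\abs{\calV_\phi f(x,\omega)}=\lvert\calV_{\hat\phi}\hat f(\omega,-x)\rvert$, the results of Sections \ref{sec:sparse} and \ref{sec:rect} also hold for compactly supported signals and bandlimited windows, with time and frequency interchanged.

\appendix

\section{Limits of normalised translates}\label{app:limit}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $\rho:=\max_m\abs{\hat v_m}$ on $\bbR$. We may assume that $\sup\rho=1$. Since $\int^\infty\dd T/(T\log T)$ diverges, Theorem \ref{thm:cartwright} provides $T_j\to\infty$ with
\[
    \rho(T_j)>\rme^{-\epsilon_jT_j/2}, \qquad\text{where } \epsilon_j:=\frac1{j\log T_j}.
\]
Let $N_j$ maximise $\rho(\omega)\rme^{-\epsilon_j\abs{\omega-T_j}}$. Comparison with $\omega=T_j$ gives $\rho(N_j)\geq\rho(T_j)$ and $\abs{N_j-T_j}<T_j/2$, so $N_j\to\infty$. Put $c_j:=1/\rho(N_j)$ and $w_{m,j}:=c_j\hat v_m(\cdot+N_j)$. The maximality of $N_j$ and the bound $c_j\leq\rme^{\epsilon_jT_j}$ give
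\[
    \log\abs{w_{m,j}(t)}\leq\epsilon_j\min(\abs t,T_j), \qquad t\in\bbR.
\]
Each $w_{m,j}$ is bounded on $\bbR$ and of exponential type at most $2\pi L$. By the Poisson inequality, for $y\neq0$,
\begin{align*}
    \log\abs{w_{m,j}(x+\rmi y)}
    &\leq2\pi L\abs y+\frac{\epsilon_j}\pi\int_\bbR\frac{\abs y\min(\abs t,T_j)}{(t-x)^2+y^2}\dd t\\
    &\leq2\pi L\abs y+\epsilon_j\Big(\abs x+\frac{\abs y}\pi\log\Big(1+\frac{T_j^2}{y^2}\Big)+\frac{2\abs y}\pi\Big).
\end{align*}
The last term tends to zero uniformly on bounded sets, because $\epsilon_j\log T_j\to0$. By Montel's theorem, we can pass to a subsequence with $N_{j+1}\geq N_j+1$ along which every $w_{m,j}$ converges locally uniformly to an entire function $w_m$. We have $\abs{w_m(z)}\leq\rme^{2\pi L\abs{\im z}}$ and $\max_m\abs{w_m(0)}=1$. By the Paley--Wiener--Schwartz theorem, $w_m=\hat\nu_m$ for distributions $\nu_m$ supported in $[-L,L]$, not all zero.
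\end{proof}

\section{Subharmonic functions below a corner}\label{app:corner}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
On the upper half-disc, consider the bounded harmonic function
\[
    h(z):=\frac2\pi\im(z\log z)-\re z+\frac2\pi(K+1)\arg\frac{1+z}{1-z}.
\]
At $z=r\rme^{\rmi\theta}$, its first two terms add up to $\frac2\pi r\log r\sin\theta+r(\frac{2\theta}\pi-1)\cos\theta$, and the second summand lies in $[-r,0]$. Thus $h(x)=-\abs x$ on $(-1,1)$ and $h\geq K$ on the open semicircle. The maximum principle for subharmonic functions that are bounded above allows countably many exceptional boundary points, so $U\leq h$. The lower half-disc is treated in the same way. As $\lvert\arg\frac{1+z}{1-z}\rvert\leq2\abs z$, we get
\[
    U(r\rme^{\rmi\theta})\leq\frac2\pi r\log r\abs{\sin\theta}+\frac4\pi(K+1)r, \qquad 0<r<1,\ \sin\theta\neq0 .
\]
Averaging over $\theta$ gives $U(0)\leq\frac{4r}{\pi^2}\big(\log r+\pi(K+1)\big)$. This is negative for a small $r$ that depends only on $K$.
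\end{proof}

\section{A Gaussian integral}\label{app:gauss}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $y'$ be the point of $[-r,r]$ nearest to $y$. Replace the path of integration by the other three sides of the rectangle with vertices $\pm r$ and $\pm r+\rmi y'$. At $\tau=x+\rmi v$ with $v$ between $0$ and $y'$, the exponential has modulus
\[
    \rme^{-\pi N(x^2+2yv-v^2)}\leq\rme^{-\pi N(x^2+v^2)} .
\]
The horizontal side contributes at most $K\rme^{-\pi Ny'^2}\leq K(\rme^{-\pi Ny^2}+\rme^{-\pi Nr^2})$. Each vertical side contributes at most $Kr\sqrt N\rme^{-\pi Nr^2}$.
\end{proof}

\end{document}
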